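# Exact worst-case stability of multistage stochastic programs with fixed recourse, and optimal discretization rates under stagewise independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage stochastic programs with fixed linear recourse, affinely random technology matrices and right-hand sides, and deterministic convex stage losses, such as lower partial moments. The data lie in a polytope, recourse is relatively complete, and decisions are bounded. Errors are measured relative to the range of the total loss, in the worst case over all such programs, whatever their dimension and conditioning. For arbitrary laws, the largest gap between optimal values equals a total variation distance minimized over nonanticipative mean-preserving kernels. A similar identity holds for the distributionally robust counterpart with closed convex ambiguity sets.

We then take $T$ independent stages in $\mathbb R^d$, $d\ge2$, supported in a fixed compact subset of the interior of the polytope. For the worst law, the best program-independent tree with $m^T$ scenarios has error of exact order $\min\{1,T^{1-1/(2d)}m^{-2/d}\}$. The minimax number of sample paths needed for a small error $\varepsilon$ has order $T^{(d+3)/4}\varepsilon^{-2}$ for $d=2,3$, the same up to logarithms for $d=4$, and $T^{(2d-1)/4}\varepsilon^{-d/2}$ for $d\ge5$.

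## 1. Introduction

Multistage stochastic programs describe decisions that are revised as uncertain data arrive, for example in power scheduling, inventory control and asset allocation. They are solved after the law of the data has been replaced by a scenario tree or by an estimate from samples. The main purpose of stability theory is to say how large the resulting error is, and how many scenarios or samples make it small.

Heitsch, Römisch and Strugarek [10] bounded the change of the optimal value by an $L_r$-distance plus a filtration distance. Eichhorn and Römisch [5] extended this to polyhedral risk measures. Küchler [13] replaced the filtration distance by continuity assumptions on the conditional laws. His calm modification restores the feasibility of a policy by projecting it stage after stage. Jiang, Chen and Hu [12] applied this approach to lower partial moment (LPM) objectives. They also gave a total variation estimate and extended it to a distributionally robust model.

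Recursive projection costs one Hoffman constant per stage, so the resulting bounds can grow exponentially with the horizon $T$. The total variation estimate needs no projection. However, it says nothing about discretization, because a continuous law and a tree are at maximal distance.

The main alternative is the nested distance of Pflug and Pichler [20]. For independent stages in $\mathbb R^d$ and $m$ branches per node, their recent analysis [21] gives the order $Tm^{-1/d}$, to be multiplied by a Lipschitz constant of the program. The sampling bounds of Shapiro [22] involve Lipschitz constants and the dimension of the decisions. Park and Hanasusanto [19] obtained the sample size $\tilde O(T^{d+3}\varepsilon^{-d-2})$ for Markov data, under Lipschitz and density assumptions. These upper bounds allow dependent data. They do not determine the true error for linearly constrained programs, even with independent stages.

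This paper starts from the total variation estimate of [12], which becomes exact once it is combined with Jensen's inequality. We consider all programs with fixed and relatively complete recourse over a polytope $\Xi$, bounded decisions, and deterministic convex losses whose sum has range at most one. The contributions are the following.

Firstly, we compute the worst-case gap between the optimal values under two arbitrary laws (Theorem 3.1). This yields a Lipschitz estimate that contains no Hoffman constant.

Secondly, for independent stages we show that this gap is equivalent, up to absolute constants and truncation at one, to a distance with $\zeta$-structure (Theorem 3.2).

Thirdly, and mainly, we settle the discretization and sampling questions for independent stages supported in a fixed compact subset of the interior of $\Xi$, with $d\ge2$. For the worst law, a tree that serves all programs with a small error $\varepsilon$ needs
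$$\big(\Theta(T^{(2d-1)/4}\varepsilon^{-d/2})\big)^T$$
scenarios, and this many suffice (Theorem 3.3). The branching number is of smaller order than the square root of the $(T/\varepsilon)^d$ given by the nested distance. The lower bound holds for trees of any shape. Sample average approximation is minimax optimal, up to a logarithm when $d=4$, and the exponent of $T$ changes form at $d=4$ (Theorem 3.4).

Finally, we prove an exact formula for the distributionally robust model of [12] with closed convex ambiguity sets (Theorem 4.1).

All lower bounds hold already for LPM losses of any fixed order. They use random technology matrices and programs of unrestricted dimension.

Several ideas come from earlier work.

- Convexity in the data is the basis of classical bounding schemes; see [6] and, recently, [15].
- Theorem 3.1 is a dynamic relative of the theorems of Le Cam [14] and Strassen [24].
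- Summing conditional variances along a trajectory is familiar from reinforcement learning [3]. Combining a stochastic order with a strong distance between product laws appears in [9].
- Our trees are built by the partial coloring method of discrepancy theory [17].

The exponents of $T$ come from a localized form of Bronshtein's entropy theorem [4] that is valid for every probability measure (Proposition 3). To our knowledge it is new. Related bounds for Lebesgue measure and for univariate designs are in [7, 8]. The covering count in its proof is known in the language of Macbeath regions [2].

We write $\xi^t=(\xi_1,\dots,\xi_t)$, $\mu g=\int g\,d\mu$, and $\mathbb B$ for the closed Euclidean unit ball. The total variation distance is $\mathbb D_{TV}(P,Q)=\sup_\varphi(P\varphi-Q\varphi)$, over Borel, or equivalently continuous, $\varphi$ with values in $[0,1]$. The covering number of $\mathcal F$ in $L_2(\lambda)$ at radius $\varepsilon$ is $\mathcal N(\varepsilon,\mathcal F,\lambda)$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $\Xi$ and the set $S$ of Assumption 3.1.

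Section 2 presents the models and the tools. Section 3 treats stability, discretization and sampling. Section 4 treats the distributionally robust model, and Section 5 concludes.

## 2. Models and preliminaries

### 2.1. Models

Let $\Xi\subset\mathbb R^d$ be a polytope with nonempty interior. Stage $0$ is deterministic, and $\xi_t\in\Xi$ is observed at stage $t=1,\dots,T$. A *program* consists of a nonempty polytope $X_0\subset\mathbb R^{n_0}$, feasible sets
$$X_t(x_{t-1},\xi_t)=\{x_t\in\mathbb R^{n_t}:A_tx_t+B_t(\xi_t)x_{t-1}\le h_t(\xi_t)\},\tag{1}$$
with $B_t$ and $h_t$ affine, and convex losses $\ell_t:\mathbb R^{n_t}\to\mathbb R$, $t=0,\dots,T$. The LPM model of order $p\ge1$ has $\ell_t(x_t)=(\langle c_t,x_t\rangle-\eta_t)_+^p$ for $t\ge1$. A *trajectory* is a sequence $(x_0,\dots,x_t)$ that is feasible for some $\xi^t\in\Xi^t$.

**Assumption 2.1.** The trajectories form a bounded set. Moreover, $X_t(x_{t-1},\xi)\neq\emptyset$ for every $t$, every trajectory $(x_0,\dots,x_{t-1})$ and every $\xi\in\Xi$.

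A *policy* consists of $x_0\in X_0$ and Borel maps $x_t(\xi^t)$ that are feasible on every path. For a law $P$ on $\Xi^T$, the problem is
$$v(P)=\inf_x J(x,P),\qquad J(x,P)=\ell_0(x_0)+\sum_{t=1}^T\mathbb E_P[\ell_t(x_t)].\tag{2}$$
Following [12], ambiguity sets $\mathcal P^t$ of laws on $\Xi^t$ define the distributionally robust counterpart
$$\vartheta(\mathcal P)=\inf_x\Big\{\ell_0(x_0)+\sum_{t=1}^T\sup_{P^t\in\mathcal P^t}\mathbb E_{P^t}[\ell_t(x_t)]\Big\}.\tag{3}$$

By Hoffman's lemma [11], $X_t$ is continuous in the Hausdorff distance wherever it is nonempty. Hence the projection of a point onto $X_t(x_{t-1},\xi_t)$ is jointly continuous in all its arguments. Recursive projection turns almost surely feasible decisions into a policy, so $v(P)$ is the usual optimal value.

Let $\mathfrak C$ be the class of programs that satisfy Assumption 2.1 and whose total loss $\sum_{t=0}^T\ell_t(x_t)$ stays in an interval of length one over all trajectories. Any program satisfying Assumption 2.1 belongs to $\mathfrak C$ after its losses are rescaled. Our object of study is
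$$\Delta(P,Q)=\sup_{\mathfrak C}|v(P)-v(Q)|.\tag{4}$$

**Remark 1.** (i) Our lower bounds are built from linear losses, which can be replaced by LPM losses of any order $p$. Indeed, let $\ell$ be linear with values in $[0,R]$ on trajectories, and choose $\theta>0$ with $(L+\theta R)^p-L^p=R$. Then $(L+\theta\ell)_+^p-L^p$ has values in $[0,R]$ and tends uniformly to $\ell$ as $L\to\infty$.

(ii) Fixed recourse is essential. If $A_t$ may depend on $\xi_t$, equations of the form $z'=\xi_{t,i}z$ compute any polynomial of the path. Then (4) equals $\mathbb D_{TV}(P,Q)$, and no tree approximates a continuous law.

(iii) The random cost vectors allowed in [12] can be moved into the technology matrix of an extra stage that repeats $\xi_t$. Sections 3.1 and 4 apply to the enlarged program, but the results for independent stages do not. Those results do cover autoregressive right-hand sides with independent innovations, which can be stored in the decisions.

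### 2.2. Preliminaries

We modify policies by averaging instead of projecting.

**Definition 2.1.** An *unbiased kernel* is a family $\kappa$ of Borel probability kernels $\kappa_t(dy^t\mid\xi^t)$ from $\Xi^t$ to itself, $t=1,\dots,T$, such that
$$\int\psi(y^{t-1})a(y_t)\,\kappa_t(dy^t\mid\xi^t)=a(\xi_t)\int\psi(y^{t-1})\,\kappa_{t-1}(dy^{t-1}\mid\xi^{t-1})\tag{5}$$
for all $\xi^t$, all continuous $\psi$ and all affine $a$. For $t=1$, $\psi$ is a constant. The set of unbiased kernels is denoted by $\mathcal K$.

Equivalently, under $\kappa_t(\cdot\mid\xi^t)$ the past $y^{t-1}$ has law $\kappa_{t-1}(\cdot\mid\xi^{t-1})$, and $\mathbb E[y_t\mid y^{t-1}]=\xi_t$. In particular, (5) extends to bounded Borel $\psi$. We write $Q^t\kappa_t$ for the law of $y^t$ when $\xi^t$ has law $Q^t$.

**Proposition 1.** *Let Assumption 2.1 hold, let $x$ be a policy and let $\kappa\in\mathcal K$. Then $\bar x_0=x_0$ and $\bar x_t(\xi^t)=\int x_t(y^t)\kappa_t(dy^t\mid\xi^t)$ define a policy, and*
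$$\ell_t(\bar x_t(\xi^t))\le\int\ell_t(x_t(y^t))\,\kappa_t(dy^t\mid\xi^t).$$

*Proof.* Integrate the inequality $A_tx_t(y^t)+B_t(y_t)x_{t-1}(y^{t-1})\le h_t(y_t)$. By (5), the result is $A_t\bar x_t+B_t(\xi_t)\bar x_{t-1}\le h_t(\xi_t)$. The last assertion is Jensen's inequality. ∎

The next result shows that, in the worst case, no modification does better.

**Proposition 2.** *For $t=1,\dots,T$, let $Q^t$ be a law on $\Xi^t$, let $\mathcal P^t$ be a nonempty, convex and weakly closed set of such laws, and let $R_t\ge0$. Then*
$$\gamma=\min_{\kappa\in\mathcal K,\ P^t\in\mathcal P^t}\ \sum_{t=1}^TR_t\,\mathbb D_{TV}(Q^t\kappa_t,P^t)\tag{6}$$
*is attained. For each $\varepsilon>0$ there is a program satisfying Assumption 2.1, with $\ell_0=0$ and linear losses $\ell_t$ taking values in $[0,R_t]$ on trajectories, such that*
$$\inf_x\sum_{t=1}^T\mathbb E_{Q^t}[\ell_t(x_t)]-\vartheta(\mathcal P)\ge\gamma-\varepsilon .$$

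*Proof.* Let $\lambda_t$ be the sum of the marginals of $Q^t,\dots,Q^T$ on $\Xi^t$. The probability kernels from $\Xi^t$ to itself, modulo $\lambda_t$-null sets, form a convex weak\* compact subset of the dual of $L_1(\lambda_t;C(\Xi^t))$. The marginal of $\lambda_t$ on $\Xi^{t-1}$ is dominated by $\lambda_{t-1}$. Hence requiring (5) to hold $\lambda_t$-almost everywhere is a closed linear condition.

A family satisfying this condition can be corrected to an element of $\mathcal K$. For $t=1,\dots,T$ in turn, replace $\kappa_t(\cdot\mid\xi^t)$ by $\kappa_{t-1}(\cdot\mid\xi^{t-1})\otimes\delta_{\xi_t}$ on the Borel null set where (5) fails. Thus $\{(Q^t\kappa_t)_t:\kappa\in\mathcal K\}$ is convex and weakly compact. Since $\mathbb D_{TV}$ is lower semicontinuous, (6) is attained. Sion's minimax theorem [23] gives continuous functions $\varphi_t:\Xi^t\to[0,R_t]$ with
$$\inf_{\kappa\in\mathcal K}\sum_t(Q^t\kappa_t)\varphi_t-\sum_t\sup_{P^t\in\mathcal P^t}P^t\varphi_t\ge\gamma-\varepsilon/2.\tag{7}$$

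Let $Y$ be the vertex set of a triangulation of $\Xi$, and let $\theta_y(\xi)$, $y\in Y$, be the barycentric coordinates. Consider the program with $x_0=1$, nonnegative decisions $x_t=(x_t[y^t])_{y^t\in Y^t}$, and constraints
$$\sum_{y_t\in Y}x_t[y^{t-1},y_t]\,(1,y_t)=x_{t-1}[y^{t-1}]\,(1,\xi_t),\qquad y^{t-1}\in Y^{t-1}.$$
Its losses are $\ell_t(x_t)=\sum_{y^t}\varphi_t(y^t)x_t[y^t]$. Every $x_t$ is a probability vector, and $x_t[y^t]=x_{t-1}[y^{t-1}]\theta_{y_t}(\xi_t)$ is always feasible. So Assumption 2.1 holds.

Every policy of this program is an unbiased kernel. The infimum in the proposition is therefore at least the first term of (7). For the barycentric policy, $\ell_t(x_t(\xi^t))\to\varphi_t(\xi^t)$ uniformly as the mesh tends to zero. For a fine mesh this gives $\vartheta(\mathcal P)\le\sum_t\sup_{\mathcal P^t}P^t\varphi_t+\varepsilon/2$. ∎

The following elementary fact is used three times.

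**Lemma 2.2.** *Let $w_t$ be finitely many independent variables in $[1/2,3/2]$ with $\sum_t|\mathbb Ew_t-1|\le1/20$ and $\sum_t\mathbb E(w_t-1)^2\le1/200$. Then $\prod_tw_t\in[1/2,2]$ with probability at least $9/10$.*

*Proof.* On $[1/2,3/2]$ we have $|\log w-(w-1)|\le(w-1)^2$ and $|\log w|\le2|w-1|$. Hence $\mathbb E(\sum_t\log w_t)^2\le0.02+0.055^2<(\log2)^2/10$. Apply Markov's inequality. ∎

For a probability measure $\lambda$ on $\mathbb B$, let $\mathcal L(\lambda,\sigma)$ be the set of convex $1$-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $\lambda f^2\le\sigma^2$.

**Proposition 3.** *Let $d\ge2$. For every probability measure $\lambda$ on $\mathbb B$, every $0<\sigma\le1$ and every $\varepsilon>0$,*
$$\log\mathcal N(\varepsilon,\mathcal L(\lambda,\sigma),\lambda)\le C\sqrt\sigma\,\varepsilon^{-d/2}.$$

*Proof.* We use two bounds of Bronshtein [4]. The convex functions on $\mathbb B$ that are bounded by one and $1$-Lipschitz have a uniform $\varepsilon$-net of size $\exp(C\varepsilon^{-d/2})$. The nonempty compact convex subsets of $\mathbb B$ have a Hausdorff $\varepsilon$-net of size $\exp(C\varepsilon^{-(d-1)/2})$.

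*Step 1.* Let $\Omega\subset3\mathbb B$ be open and convex, let $0<b\le1$, and put $\Omega_b=\{z:\operatorname{dist}(z,\Omega^c)\ge b\}$. We claim that $\Omega_b$ is covered by $Cb^{-(d-1)/2}$ ellipsoids whose concentric doubles lie in $\Omega$.

By [18, Chapter 2], $\Omega$ has a self-concordant barrier $\Phi$ with parameter at most $C$ and positive definite Hessian. Put $\|h\|_z^2=\langle\nabla^2\Phi(z)h,h\rangle$ and $E(z,r)=\{y:\|y-z\|_z<r\}$. The standard properties of such barriers are:

- $E(z,1)\subset\Omega$;
- $(1-r)\|h\|_z\le\|h\|_y\le(1-r)^{-1}\|h\|_z$ for $y\in E(z,r)$ and $r<1$;
- $\langle\nabla\Phi(z),y-z\rangle\le C$ for $y\in\Omega$, so that $\|\nabla\Phi(z)\|\le C/\operatorname{dist}(z,\Omega^c)$.

The layer $L_\tau=\Omega_\tau\setminus\Omega_{2\tau}$ has volume at most $C\tau$, because convex subsets of $3\mathbb B$ have bounded surface area. The injective map $\nabla\Phi$ sends it into a ball of radius $C/\tau$. By the Cauchy–Schwarz inequality and a change of variables,
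$$\int_{L_\tau}\sqrt{\det\nabla^2\Phi}\le\big(\operatorname{vol}L_\tau\cdot\operatorname{vol}\nabla\Phi(L_\tau)\big)^{1/2}\le C\tau^{-(d-1)/2}.$$
Summing over dyadic $\tau$ bounds the integral over $\Omega_{b/2}$ by $Cb^{-(d-1)/2}$.

For $z\in\Omega_b$, the set $E(z,1/10)$ lies in $\Omega_{b/2}$, by concavity of the distance to $\Omega^c$. It contributes at least $c$ to the integral. A maximal disjoint family $E(z_i,1/10)$ with $z_i\in\Omega_b$ therefore has at most $Cb^{-(d-1)/2}$ members. By maximality, each $z\in\Omega_b$ satisfies $\|z-z_i\|_{z_i}\le0.1+0.1/0.9^2<1/2$ for some $i$. The ellipsoids $E(z_i,1/2)$ prove the claim.

*Step 2.* Write $[f]_a=\max\{-a,\min\{f,a\}\}$, and let $0<\varepsilon\le a\le8$. We claim that the convex $1$-Lipschitz functions split into at most $\exp(C\sqrt a\,\varepsilon^{-d/2})$ classes, within each of which the functions $[f]_a$ differ by at most $\varepsilon$ on $\mathbb B$.

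The functions for which $K=\{f\le a\}\cap\mathbb B$ is empty form one class. For the others, put $b=a/8$ and record a member $K'$ of a Hausdorff $b$-net within distance $b$ of $K$. There are $\exp(Ca^{-(d-1)/2})$ choices. Let $\Omega$ be the interior of $K'+2b\mathbb B$. Then $K\subset\Omega_b$, so $[f]_a=a$ on $\mathbb B\setminus\Omega_b$.

On $\Omega$, the convex function $\max\{f,-a\}$ has values in $[-a,2a]$. After an ellipsoid from Step 1 is mapped affinely onto the unit ball, this function is $3a$-Lipschitz there. Specifying it to accuracy $\varepsilon/2$ on that ellipsoid takes $\exp(C(a/\varepsilon)^{d/2})$ choices. The logarithm of the total number of choices is at most
$$Ca^{-(d-1)/2}(a/\varepsilon)^{d/2}=C\sqrt a\,\varepsilon^{-d/2}.$$

*Step 3.* We may assume $\varepsilon\le\sigma$. Take the common refinement of the partitions of Step 2 for the heights $2^j\sigma\le8$, $j\ge0$, and the accuracies $2^j\varepsilon$. The logarithm of its size is at most
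$$C\sqrt\sigma\,\varepsilon^{-d/2}\sum_{j\ge0}2^{-j(d-1)/2}\le C\sqrt\sigma\,\varepsilon^{-d/2}.$$
Let $f,f'\in\mathcal L(\lambda,\sigma)$ lie in the same class. Both are bounded by $3$ on $\mathbb B$. At each point, use the first $j$ with $\max\{|f|,|f'|\}\le2^j\sigma$. This gives
$$|f-f'|\le2^j\varepsilon\le\varepsilon\big(1+2(|f|+|f'|)/\sigma\big).$$
Hence $\|f-f'\|_{L_2(\lambda)}\le5\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

## 3. Stability of model (2)

We first consider arbitrary perturbations, then stagewise independent ones. The last two subsections apply the results to scenario trees and to samples.

### 3.1. Stability analysis under a general perturbation

**Theorem 3.1.** *For all laws $P,Q$ on $\Xi^T$,*
$$\sup_{\mathfrak C}\big(v(Q)-v(P)\big)=\min_{\kappa\in\mathcal K}\mathbb D_{TV}(Q\kappa_T,P).$$
*In particular, $v(Q)\le v(P)$ for every program in $\mathfrak C$ if and only if $P=Q\kappa_T$ for some $\kappa\in\mathcal K$.*

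*Proof.* By Proposition 1, every policy $x$ satisfies
$$J(\bar x,Q)\le J(x,Q\kappa_T)\le J(x,P)+\mathbb D_{TV}(Q\kappa_T,P).$$
For the converse, apply Proposition 2 to the marginals of $Q$ and $P$, with $R_T=1$ and all other $R_t=0$. ∎

**Corollary 1.** *(i) If $F:\Xi^T\to[0,1]$ is continuous and convex in each $\xi_t$ separately, then $|QF-PF|\le\Delta(P,Q)$.*

*(ii) Let $\xi$ have law $Q$, with $\xi_t+r\mathbb B\subset\Xi$ almost surely for all $t$ and some $r>0$. Let $\tilde\xi_t=f_t(\xi^t,U)\in\Xi$, with $f_t$ Borel and $U$ independent of $\xi$, and let $P$ be the law of $\tilde\xi$. Then every program in $\mathfrak C$ satisfies*
$$v(Q)-v(P)\le\frac1r\sum_{t=1}^T\mathbb E\|\xi_t-\tilde\xi_t\|.$$

*Proof.* (i) By the conditional Jensen inequality, $\int F(y^t,\xi_{t+1},\dots,\xi_T)\kappa_t(dy^t\mid\xi^t)$ is nondecreasing in $t=0,\dots,T$. Hence $QF\le(Q\kappa_T)F\le PF+\mathbb D_{TV}(Q\kappa_T,P)$. Apply Theorem 3.1, and then exchange $P$ and $Q$.

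(ii) Put $\delta_t=\|\xi_t-\tilde\xi_t\|$. Given $\xi$ and $U$, draw the $y_t$ independently. Let $y_t=\tilde\xi_t$ with probability $r/(r+\delta_t)$, and $y_t=\xi_t+r(\xi_t-\tilde\xi_t)/\delta_t$ otherwise. If $\delta_t=0$ or $\xi_t+r\mathbb B\not\subset\Xi$, let $y_t=\xi_t$ instead. Then (5) holds for each value of $U$, and hence after averaging over $U$. The probability that $y\ne\tilde\xi$ is at most $\sum_t\mathbb E\delta_t/r$. ∎

**Remark 2.** The couplings that define the nested distance [20] have the form in (ii) in both directions. So if both laws have margin $r$, then $\Delta(P,Q)$ is at most $1/r$ times their nested distance with cost $\sum_t\|\xi_t-\tilde\xi_t\|$.

For a one-way approximation, (ii) cannot be reversed. Let $Z,Z'$ be symmetric signs that agree with probability $3/4$, and take $\xi=(\varepsilon Z,Z')$ and $\tilde\xi=(\varepsilon,Z')$. Choosing $x_1\in[-1,1]$ and then paying $|x_1-\xi_2|$ has the values $1/2$ and $1$, for every $\varepsilon>0$. Thus the two-sided estimate of [12, Theorem 3.1] cannot hold with a constant that depends only on the program. We do not use that estimate.

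### 3.2. Stability analysis under stagewise independence

Let $P=\bigotimes_t\mu_t$ and $Q=\bigotimes_t\nu_t$. Let $\mathcal G$ be the set of continuous convex functions from $\Xi$ to $[0,1]$, and define
$$\mathbb D(P,Q)=\sup\Big\{\Big|\sum_{t=1}^T(\nu_t-\mu_t)g_t\Big|:\ g_t\in\mathcal G,\ \sum_{t=1}^T\operatorname{Var}_{\mu_t}g_t\le1\Big\}.\tag{8}$$
This distance has $\zeta$-structure, with a generating class that depends on $P$.

Let $C_t$ be the compact set of end points of trajectories $(x_0,\dots,x_t)$. The dynamic programming equations for $P$ are $V_T=0$ and, for $x\in C_{t-1}$,
$$U_t(x,\xi)=\min_{x'\in X_t(x,\xi)}\{\ell_t(x')+V_t(x')\},\qquad V_{t-1}(x)=\mu_tU_t(x,\cdot).$$
These functions are continuous, and $v(P)=\min_{X_0}(\ell_0+V_0)$. Borel selections of minimizers define an optimal policy $x^P$ on all paths. The policy $x^Q$ is defined likewise. When $Q$ is discrete, $x^Q$ is the usual policy that applies the cost-to-go functions of the discrete model to the observed data.

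The constraint (1) is jointly affine in $(x_t,x_{t-1})$ for fixed $\xi_t$, and in $(x_t,\xi_t)$ for fixed $x_{t-1}$. Joining minimizers by segments and using backward induction, we see that $V_t$ is convex on each segment contained in $C_t$, and that $U_t(x,\cdot)$ is convex on $\Xi$.

**Theorem 3.2.** *For all product laws $P,Q$ on $\Xi^T$,*
$$\tfrac1{3600}\min\{1,\mathbb D(P,Q)\}\le\Delta(P,Q)\le3\,\mathbb D(P,Q).$$
*Moreover, $J(x^Q,P)-v(P)\le6\,\mathbb D(P,Q)$ for every program in $\mathfrak C$.*

*Proof.* Write $\mathbb D=\mathbb D(P,Q)$.

*Upper bounds.* We may assume that $\mathbb D\le1$ and that the total loss lies in $[0,1]$. If the $g_t$ are random elements of $\mathcal G$, their pointwise means lie in $\mathcal G$. Convexity of the variance and scaling in (8) then give
$$\Big|\sum_t\mathbb E(\nu_t-\mu_t)g_t\Big|\le\mathbb D\max\{1,\sqrt\Sigma\},\qquad\Sigma=\sum_t\mathbb E\operatorname{Var}_{\mu_t}g_t.\tag{9}$$

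Run $x^P$ under $Q$, and put
$$M_t=\sum_{j\le t}\ell_j(x_j)+V_t(x_t),\qquad g_t=\sum_{j<t}\ell_j(x_j)+U_t(x_{t-1},\cdot).$$
Each value of $g_t$ is an average of total losses of trajectories, so $g_t\in\mathcal G$. The function $g_t$ is determined by $\xi^{t-1}$. We have $M_t=g_t(\xi_t)$ and $M_{t-1}=\mu_tg_t$. Hence
$$1\ge\mathbb EM_T^2-M_0^2=\Sigma+2\sum_t\mathbb E(\nu_t-\mu_t)k_t,\qquad k_t=g_t^2/2.$$
Here $k_t\in\mathcal G$ and $\operatorname{Var}_{\mu_t}k_t\le\operatorname{Var}_{\mu_t}g_t$. By (9), $\Sigma\le1+2\max\{1,\sqrt\Sigma\}$, so $\sqrt\Sigma\le3$. A second use of (9) gives
$$|J(x^P,Q)-v(P)|=|\mathbb EM_T-M_0|\le3\mathbb D.$$

Now run $x^Q$ under $P$, with $M_t$ and $g_t$ built from the equations for $Q$. Then $M_{t-1}=\nu_tg_t$, and
$$1\ge\Sigma-2\sum_t\mathbb E(\nu_t-\mu_t)k_t,\qquad k_t=\tfrac12(\mu_tg_t+\nu_tg_t)\,g_t.$$
These $k_t$ have the same two properties, so $|J(x^Q,P)-v(Q)|\le3\mathbb D$. Both upper bounds follow.

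*Lower bound.* Assume $\mathbb D>0$. Choose $g_t$ admissible in (8) such that the numbers $b_t=(\nu_t-\mu_t)g_t$ have a common sign and $\mathbb D/2\le\sum_t|b_t|\le\mathbb D$. This is possible because functions with the wrong sign can be replaced by zero. Put $f_t=g_t-\mu_tg_t$.

If $r_t$ is convex and $L$-Lipschitz on $[-1,1]$, then $(r_t(f_t)+Lf_t)/(2L)$ belongs to $\mathcal G$ up to an additive constant. Its variance is at most that of $g_t$. Therefore
$$\Big|\sum_t(\nu_t-\mu_t)r_t(f_t)\Big|\le3L\mathbb D.\tag{10}$$
In particular, $\sum_t\nu_tf_t^2\le1+6\mathbb D$.

Let $\beta=1/(180\max\{1,\mathbb D\})$, $w_t=1-\beta f_t$ and $F(\xi)=\exp(-\prod_tw_t(\xi_t))$. This function is separately convex. Replacing $\mu_t$ by $\nu_t$ one stage at a time gives
$$QF-PF=\sum_t(\nu_t-\mu_t)\psi_t(f_t),\qquad\psi_t(u)=\mathbb E\exp(-W_t(1-\beta u)).$$
Here $W_t=\prod_{j\ne t}w_j(\xi_j)$, where the $\xi_j$ are independent, with law $\nu_j$ for $j<t$ and $\mu_j$ for $j>t$.

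Lemma 2.2 applies to $W_t$, since $\beta\mathbb D\le1/20$ and $\beta^2(2+6\mathbb D)\le1/200$. Thus $\psi_t'(0)=\beta\,\mathbb E[W_te^{-W_t}]\ge\beta/5$. Also $0\le\psi_t''\le\beta^2\sup_{w\ge0}w^2e^{-w/2}\le3\beta^2$ on $[-1,1]$. Applying (10) to $r_t(u)=\psi_t(u)-\psi_t'(0)u$ yields
$$|QF-PF|\ge\beta\mathbb D/10-9\beta^2\mathbb D\ge\beta\mathbb D/20.$$
Corollary 1(i) completes the proof. ∎

### 3.3. Optimal scenario trees

From now on in this section, recourse is available on a neighborhood of the support.

**Assumption 3.1.** The dimension is $d\ge2$, and $S$ is a compact set with nonempty interior contained in the interior of $\Xi$.

Let $\mathfrak P$ be the set of product laws on $S^T$. No density is assumed.

**Theorem 3.3.** *Let Assumption 3.1 hold, and put $\epsilon(T,m)=\min\{1,T^{1-1/(2d)}m^{-2/d}\}$ for integers $T,m\ge1$.*

*(i) For every $P\in\mathfrak P$ there is $Q\in\mathfrak P$, with at most $m$ atoms per stage, such that $\Delta(P,Q)\le C\epsilon(T,m)$. Moreover, $J(x^Q,P)-v(P)\le C\epsilon(T,m)$ for all programs in $\mathfrak C$.*

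*(ii) For every $T$ there is $P\in\mathfrak P$, with identical marginals, such that $\Delta(P,Q)\ge c\,\epsilon(T,m)$ for every $m$ and every law $Q$ on $\Xi^T$ with at most $m^T$ atoms.*

The exponent has a simple origin. In (8), a typical stage has variance $\sigma^2=1/T$. By Proposition 3, the corresponding test functions have entropy $m$ at accuracy $\sigma^{1/d}m^{-2/d}$, and there are $T$ stages.

We first collect facts that serve for both upper bounds. After an affine change of coordinates, assume $S\subset\mathbb B$, and put $\sigma=T^{-1/2}$. The subgradients of all $g\in\mathcal G$ at points of $S$ are bounded by a constant $L\ge1$. So each $g$ agrees on $S$ with a convex $L$-Lipschitz function on $\mathbb R^d$.

For laws $\mu,\lambda$ on $S$, define
$$Z_\mu(\lambda)=\sup\{|\lambda g-\mu g|:g\in\mathcal G,\ \operatorname{Var}_\mu g\le\sigma^2\}.$$
If $g$ is admissible here, so is $g^2/2$. Hence
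$$\lambda(g-\mu g)^2\le\sigma^2+4Z_\mu(\lambda).\tag{11}$$
By scaling, every $g\in\mathcal G$ satisfies $|\lambda g-\mu g|\le Z_\mu(\lambda)(1+\sqrt{T\operatorname{Var}_\mu g})$. The Cauchy–Schwarz inequality then gives
$$\mathbb D(P,Q)\le2\Big(T\sum_tZ_{\mu_t}(\nu_t)^2\Big)^{1/2}.\tag{12}$$

We also need the duality theorem of Artstein, Milman and Szarek [1]. It provides absolute constants $a_0,b_0$ with the following property. If a symmetric convex body $H\subset\mathbb R^k$ is covered by $M$ Euclidean unit balls, then the unit ball is covered by at most $M^{b_0}$ translates of $a_0H^\circ$, where $H^\circ$ is the polar body.

*Proof of Theorem 3.3(i).* Put $\varepsilon_n=\sigma^{1/d}n^{-2/d}$. Both errors are at most one, so we may assume $\varepsilon_m\le c\sigma^2$ with $c$ as small as needed. Fix a marginal $\mu$. By (12) and Theorem 3.2, it suffices to find $\nu$ with at most $m$ atoms and $Z_\mu(\nu)\le C\varepsilon_m$.

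Let $\lambda=\sum_{i=1}^n\pi_i\delta_{z_i}$ be a law on $S$ with $n>m$ atoms and $Z_\mu(\lambda)\le\sigma^2$. We show how to remove a fixed fraction of its atoms. Let $I$ index the $k=\lceil n/2\rceil$ lightest atoms, so that $\pi_i\le2/n$ for $i\in I$. The set
$$K=\{(\pi_if(z_i))_{i\in I}:f\in\mathcal L(\lambda,\sigma)\}$$
is bounded and convex, and contains zero. For $A\ge1$, Proposition 3 covers it by $M\le\exp(CA^{-d/2}n)$ balls of radius $\rho=A\varepsilon_n\sqrt{2/n}$. The closed $\rho$-neighborhood $H$ of $K-K$ is a symmetric convex body covered by $M^2$ balls of radius $3\rho$.

Fix the constant $A$ so large that $M^{2b_0}\le2^{k/10}$. By the duality theorem, at most $2^{k/10}$ translates of $3a_0\rho\sqrt k\,H^\circ$ cover $\{-1,1\}^I$. One translate contains at least $2^{0.9k}$ sign vectors. A Hamming ball of radius $k/4$ contains at most $2^{0.82k}$. So two vectors in that translate differ in more than $k/4$ places. Their half-difference $\chi\in\{-1,0,1\}^I$ lies in $3a_0\rho\sqrt k\,H^\circ$, whence
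$$\Big|\sum_{i\in I}\chi_i\pi_if(z_i)\Big|\le C\varepsilon_n\qquad\text{for all }f\in\mathcal L(\lambda,\sigma).\tag{13}$$
After a change of sign, at least $n/16$ entries of $\chi$ equal $-1$.

Replace $\pi_i$ by $(1+\chi_i)\pi_i$ for $i\in I$. By (13) with $f\equiv\sigma$, the new total mass is at least $1-C\varepsilon_n/\sigma\ge1/2$. Normalize it to obtain a law $\lambda'$ with at most $15n/16$ atoms. If $g$ is admissible for $Z_\mu$, then (11) shows that $(g-\lambda g)/(3L)$ agrees on $S$ with a member of $\mathcal L(\lambda,\sigma)$. Thus (13) gives $|\lambda'g-\lambda g|\le C\varepsilon_n$, and so
$$Z_\mu(\lambda')\le Z_\mu(\lambda)+C\varepsilon_n.$$

Start from a finite quantization $\lambda$ of $\mu$ with $Z_\mu(\lambda)\le\varepsilon_m$, and repeat this step until at most $m$ atoms remain. The numbers of atoms decrease geometrically, so the errors sum to at most $C\varepsilon_m$. Since $C\varepsilon_m\le\sigma^2$, the hypothesis $Z_\mu(\lambda)\le\sigma^2$ persists throughout. ∎

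Both lower bounds use a thin spherical shell. For them we choose coordinates with $\mathbb B\subset S$ instead. Put $s=T^{-1/2}/4$, and define
$$g_0(z)=\phi(\|z\|),\qquad\phi(0)=0,\qquad\phi'(r)=\min\{2,(r-1+2s)_+/(2s)\}.$$
The function $g_0$ is convex and $2$-Lipschitz. On the shell $1-s\le\|y\|\le1$ we have $0\le g_0\le s$ and $1/2\le\phi'\le1$.

Let $a_y$ be the affine function tangent to $g_0$ at a point $y$ of the shell, and put $b(z,y)=g_0(z)-a_y(z)$. Write $y=r\theta$ and $z=r'\theta'$ with unit vectors $\theta,\theta'$. Then
$$b(z,y)=\big[\phi(r')-\phi(r)-\phi'(r)(r'-r)\big]+\tfrac12\phi'(r)r'\|\theta-\theta'\|^2.$$
The interval $[r-s,r+s]$ lies in $[1/2,\infty)$, and $\phi''=1/(2s)$ in its interior. Therefore
$$b(z,y)\ge\min\Big\{\frac s4,\ \frac{(r-r')^2}{4s}+\frac{\|\theta-\theta'\|^2}8\Big\}.\tag{14}$$
Finally, fix $0<\beta\le1/20$, independent of $T$, such that $\beta(|g_0|+1)$ and all $\beta(|a_y|+1)$ are at most $1/2$ on $\Xi$.

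*Proof of Theorem 3.3(ii).* Let $\mu$ be the law of $r\theta$, with $r$ uniform on $[1-s,1]$ and $\theta$ independent and uniform on the sphere. Let $P=\mu^{\otimes T}$. For $0<\delta\le s^2$ and every $z$, (14) gives
$$\int e^{-b(z,y)/\delta}\mu(dy)\le e^{-1/(4\sqrt\delta)}+C\sqrt{\delta/s}\;\delta^{(d-1)/2}\le Cs^{-1/2}\delta^{d/2}.$$
Choose $\delta=\min\{s^2,cs^{1/d}m^{-2/d}\}$, with $c$ so small that this is at most $1/(4em)$.

Let $\Gamma$ be the set of paths $y$ in the support of $P$ such that $\sum_tb(z_t,y_t)\ge T\delta$ for every atom $z$ of $Q$. Markov's inequality and a union bound give
$$P(\Gamma^c)\le m^Te^T(4em)^{-T}\le1/4.$$

Put $w=1-\beta(g_0-\mu g_0)$ and $w_y=1-\beta(a_y-\mu g_0)$. These functions have values in $[1/2,3/2]$ on $\Xi$, and $\log w_y-\log w\ge\frac23\beta\,b(\cdot,y)$. With $q=\exp(-\frac23\beta T\delta)$, define
$$W_0(z)=\prod_tw(z_t),\qquad W_1(z)=\min\Big\{W_0(z),\ q\inf_{y\in\Gamma}\prod_tw_{y_t}(z_t)\Big\}.$$
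Both functions are positive, continuous and separately concave. By the definition of $\Gamma$, they agree at every atom of $Q$. On $\Gamma$ we have $W_1\le qW_0$, since $w_y(y)=w(y)$.

The functions $F_i=e^{-W_i}$ satisfy the hypotheses of Corollary 1(i). Moreover, $F_1\ge F_0$ and $QF_1=QF_0$. By Lemma 2.2, the event $\Gamma\cap\{1/2\le W_0\le2\}$ has $P$-probability at least $1/2$. On this event, $F_1-F_0\ge e^{-2}(1-q)/2$. Hence
$$2\Delta(P,Q)\ge PF_1-PF_0\ge c(1-q)\ge cT\delta\ge c\,\epsilon(T,m).\qquad∎$$

### 3.4. Stability analysis under sampling

Suppose that $P\in\mathfrak P$ is known only through $N$ independent paths. Let $\hat P$ be the product of the empirical marginals, and put
$$\rho(T,N)=\begin{cases}T^{(d+3)/8}N^{-1/2},&d=2,3,4,\\ T^{1-1/(2d)}N^{-2/d},&d\ge5.\end{cases}$$
Let $\bar\rho=\rho\log(2N)$ if $d=4$, and $\bar\rho=\rho$ otherwise.

**Theorem 3.4.** *Let Assumption 3.1 hold, and let $T,N\ge1$.*

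*(i) For every $P\in\mathfrak P$, we have $\mathbb E\,\Delta(P,\hat P)\le C\bar\rho$. Moreover, $\mathbb E\,J(x^{\hat P},P)-v(P)\le C\bar\rho$ for every program in $\mathfrak C$.*

*(ii) There is a program in $\mathfrak C$ such that every policy $\hat x$ computed from the $N$ paths, possibly with randomization, satisfies*
$$\sup_{P\in\mathfrak P}\big(\mathbb E\,J(\hat x,P)-v(P)\big)\ge c\min\{1,\rho\}.$$

*Proof.* (i) We use the setting of (11) and (12), and may assume that $\bar\rho$ is below a small constant. For $0<u\le1$, define
$$\psi(u)=\begin{cases}u^{(5-d)/4}N^{-1/2},&d=2,3,\\ u^{1/4}N^{-1/2}\log(2N),&d=4,\\ u^{1/d}N^{-2/d},&d\ge5.\end{cases}$$
Then $T\psi(\sigma)=\bar\rho$.

Let $\nu$ be the empirical measure of a marginal $\mu$. By Dudley's entropy bound [26, Chapter 5] and Proposition 3, the Rademacher average of $\mathcal L(\nu,u)$, given the sample, is at most
$$C\inf_{0\le\gamma\le u}\Big\{\gamma+N^{-1/2}\int_\gamma^uu^{1/4}\varepsilon^{-d/4}\,d\varepsilon\Big\}\le C\psi(u).$$
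For the last inequality, take $\gamma=0$ if $d\le3$, and $\gamma=\min\{u,u^{1/d}N^{-2/d}\}$ otherwise.

Write $Z=Z_\mu(\nu)$ and $\hat\sigma=\min\{1,\sqrt{\sigma^2+4Z}\}$. By (11), for each admissible $g$ the function $(g-\mu g)/L$ agrees on $S$ with a member of $\mathcal L(\nu,\hat\sigma)$. Symmetrization gives
$$\mathbb EZ\le C\,\mathbb E\psi(\hat\sigma)\le C\psi(\sigma)(1+4T\,\mathbb EZ).$$
Since $T\psi(\sigma)$ is small, $\mathbb EZ\le C\psi(\sigma)$. The Hoffmann-Jørgensen inequality [16, Chapter 6] gives $(\mathbb EZ^2)^{1/2}\le C(\mathbb EZ+1/N)$. Also $T/N\le\rho$ whenever $\rho\le1$. Thus (12) yields $\mathbb E\,\mathbb D(P,\hat P)\le C\bar\rho$, and Theorem 3.2 proves (i).

(ii) We apply Assouad's method [25] on the shell. Let $0<\delta\le s/4$. Take radii spaced by $2\sqrt{s\delta}$ and a maximal symmetric $\sqrt{8\delta}$-separated set of directions. This gives points $\pm y_1,\dots,\pm y_k$ in the shell, with
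$$k\ge c\sqrt s\,\delta^{-d/2}.$$
By (14), $b(z,y)\ge\delta$ for any two distinct points among them.

For $\alpha\in\{-1,1\}^k$, put
$$g_\alpha=\max_{i}\max\{a_{y_i}+\alpha_i\delta/2,\ a_{-y_i}-\alpha_i\delta/2\},\qquad w_\alpha=1-\beta(g_\alpha-\bar g),$$
where $\bar g$ is the average of the numbers $g_0(y_i)$. Then $g_\alpha(\pm y_i)=g_0(y_i)\pm\alpha_i\delta/2$. The function $w_\alpha$ is concave and polyhedral, with values in $[1/2,3/2]$ on $\Xi$.

The program has one asset for each array $\alpha=(\alpha_1,\dots,\alpha_T)\in\{-1,1\}^{T\times k}$. At stage $0$, a unit of wealth is split into holdings $x_{0,\alpha}\ge0$, and a copy of them is carried to the last stage. The later constraints are
$$0\le x_{t,\alpha}\le w_{\alpha_t}(\xi_t)x_{t-1,\alpha},\qquad(x_{0,\alpha}-x_{T,\alpha}/4)_+\le z_\alpha\le x_{0,\alpha},$$
where $z$ is chosen at stage $T$. They can be written in the form (1). With the terminal loss $\sum_\alpha z_\alpha$, this program belongs to $\mathfrak C$.

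Let $\tau=\min\{\frac12,\frac12\sqrt{k/N},1/(T\delta)\}$. For $\omega\in\{-1,1\}^{T\times k}$, let $P_\omega$ be the product law whose $t$th marginal gives mass $(1\pm\tau\omega_{ti})/(2k)$ to $\pm y_i$. Put
$$u(\alpha,\omega)=\mathbb E_{P_\omega}\Big(1-\tfrac14\prod_tw_{\alpha_t}(\xi_t)\Big)_+.$$
Every policy has $J(x,P_\omega)\ge\sum_\alpha x_{0,\alpha}u(\alpha,\omega)$, while $v(P_\omega)\le u(-\omega,\omega)$.

The number $u(\alpha,\omega)$ depends only on the products $\alpha_{ti}\omega_{ti}$. Changing one product from $-1$ to $1$ lowers the $t$th factor by $\beta\delta$ on a mass $\tau/k$. Each factor is almost surely within $2\beta s$ of one, and its mean is within $\beta\tau\delta/2$ of one. By Lemma 2.2, the product of the other factors lies in $[1/2,2]$ with probability at least $9/10$. On that event the full product is at most $3$, so the positive part does not truncate. The change therefore raises $u$ by at least $\beta\tau\delta/(10k)$. Consequently,
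$$J(x,P_\omega)-v(P_\omega)\ge\frac{\beta\tau\delta}{10k}\sum_\alpha x_{0,\alpha}\,\#\{(t,i):\alpha_{ti}=\omega_{ti}\}.\tag{15}$$

If two arrays $\omega$ differ in one entry, the Kullback–Leibler divergence between the laws of the samples is
$$\frac{N\tau}k\log\frac{1+\tau}{1-\tau}\le\frac{3N\tau^2}k\le\frac34.$$
By Pinsker's inequality, their total variation distance is at most $2/3$. Draw $\omega$ uniformly, and draw $\alpha$ with the probabilities $\hat x_{0,\alpha}$. Each event $\alpha_{ti}=\omega_{ti}$ then has probability at least $1/6$. By (15), the average excess loss is at least
$$cT\tau\delta\ge c\min\{1,\ T\delta,\ T\delta\sqrt{k/N}\}.$$

For $d\le4$, take $\delta=s/4$. Then $T\delta\ge1/16$ and $k\ge cT^{(d-1)/4}$. For $d\ge5$, take $\delta=\min\{s/4,s^{1/d}N^{-2/d}\}$, so that $k\ge cN$. In both cases the bound is at least $c\min\{1,\rho\}$. ∎

**Remark 3.** For $d\ge5$, the rates in Theorems 3.3 and 3.4 coincide. In the worst case, Monte Carlo trees are then as good as any program-independent trees of the same size, up to a constant factor. For $d=2,3$, designed trees achieve a better order.

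## 4. Stability analysis of model (3)

Model (3) chooses a separate worst law for each stage, so we normalize the losses stage by stage. For $R_1,\dots,R_T\ge0$, let $\mathfrak C(R)$ be the class of programs satisfying Assumption 2.1 in which each $\ell_t$, $t\ge1$, stays in an interval of length $R_t$ over all trajectories. No independence is assumed in this section.

**Theorem 4.1.** *Let $\mathcal P^t$ and $\mathcal Q^t$, $t=1,\dots,T$, be nonempty, convex and weakly closed sets of laws on $\Xi^t$. Then*
$$\sup_{\mathfrak C(R)}\big(\vartheta(\mathcal Q)-\vartheta(\mathcal P)\big)=\sup_{Q^t\in\mathcal Q^t}\ \min_{\kappa\in\mathcal K,\ P^t\in\mathcal P^t}\ \sum_{t=1}^TR_t\,\mathbb D_{TV}(Q^t\kappa_t,P^t).$$

*Proof.* Proposition 2 shows that the left side is at least the right side. For the converse, fix a program in $\mathfrak C(R)$. For $\mathbf Q=(Q^1,\dots,Q^T)$, write $J(x,\mathbf Q)=\ell_0(x_0)+\sum_t\mathbb E_{Q^t}[\ell_t(x_t)]$.

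For fixed $\mathbf Q$, the infimum of $J(\cdot,\mathbf Q)$ does not change if we allow only continuous policies. To see this, take a policy $x$ and the measures $\lambda_t$ from the proof of Proposition 2. Approximate each $x_t$, $\lambda_t$-almost everywhere, by continuous functions, and project these recursively onto the feasible sets. The resulting policies are continuous and converge to $x$ almost everywhere. Their objective values converge by bounded convergence.

The continuous policies form a convex set. On it, $J$ is convex and continuous in $x$, and affine and weakly continuous in $\mathbf Q$. Since $\prod_t\mathcal Q^t$ is convex and compact, Sion's theorem gives
$$\vartheta(\mathcal Q)\le\sup_{\mathbf Q}\inf_xJ(x,\mathbf Q).$$

For any $\mathbf Q$, $\kappa\in\mathcal K$, $P^t\in\mathcal P^t$ and policy $x$, Proposition 1 yields
$$J(\bar x,\mathbf Q)\le\ell_0(x_0)+\sum_t\sup_{P'\in\mathcal P^t}\mathbb E_{P'}[\ell_t(x_t)]+\sum_tR_t\,\mathbb D_{TV}(Q^t\kappa_t,P^t).$$
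Take the infimum over $x$, $\kappa$ and the $P^t$, and then the supremum over $\mathbf Q$. ∎

**Remark 4.** The identity kernel gives a bound by total variation Hausdorff distances between the ambiguity sets. This is the form of [12, Theorem 4.1], with exponent one because $\Xi$ is bounded. Minimizing over unbiased kernels turns that bound into an equality.

## 5. Conclusions

For bounded multistage programs with fixed, relatively complete recourse and deterministic convex losses, the worst-case change of the optimal value is a total variation distance taken after a nonanticipative mean-preserving perturbation. The same principle governs the distributionally robust model with closed convex ambiguity sets.

For independent stages with a recourse margin and $d\ge2$, we determined the optimal worst-case error of program-independent scenario trees, jointly in the horizon and the size of the tree. We also determined the minimax sampling error, up to a logarithm when $d=4$. Once the range of the loss is fixed, neither the dimension of the decisions nor a condition number enters these rates.

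Several questions remain open. We have not found the exact rates for $d=1$, for deterministic technology matrices, for random costs or for general Markov data. We do not know whether the logarithm at $d=4$ is needed. The trees of Theorem 3.3(i) come from a pigeonhole argument, and an efficient construction for $d\le4$ would be useful.
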